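# On Two-Valued Limits of Networks with One Hidden Layer of Fixed Size

Claude

*Autonomous unpublished manuscript*

**Abstract—** We determine the measurable sets whose indicator functions are limits, locally in measure, of networks with one hidden layer of fixed size and a linear output. The weights and the activation function are unrestricted. On $\mathbb R^d$, $d\ge2$, there are three kinds of such sets, up to null sets: unions of parallel hyperplanes, alternately colored fans of an odd number of hyperplanes, and carry sets, whose indicator is $\lfloor u+v\rfloor-\lfloor u\rfloor-\lfloor v\rfloor$ for affine functions $u,v$. On the open unit cube, or any open convex domain, a set is such a limit with $M$ units exactly when it is locally of the first or second kind and uses at most $M$ directions in all. One specially constructed sigmoid attains all these sets. The same three kinds are the only subsets of $\mathbb R^d$ whose indicator has a Fourier transform supported on finitely many lines.

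**Keywords—** concept classes, neural networks, ridge functions, indicator functions, Sylvester–Gallai theorem.

## I. INTRODUCTION

Networks with one hidden layer approximate the indicator function of every measurable subset of the unit cube, provided that the number of units may grow with the precision (Cybenko [6]). An algorithm that updates a weight vector of fixed length needs more than this. Rao, Uppuluri and Oblow [16] therefore based their study of PAC learning on concepts whose indicators are approximated to *every* precision by a *fixed* number of units. This is their Condition 1. It allows any continuous sigmoid and puts no bound on the weights. The output is not thresholded, so it must itself approach the values 0 and 1.

We ask which sets can satisfy this condition. On the cube the answer is a necessary and sufficient local description (Theorem 2). Near each interior point, either the set depends on a single linear form, or its boundary consists of an odd number of hyperplanes through a common flat of codimension two. On the whole space the answer is an explicit list of three families (Theorem 3). In particular, such a concept on $\mathbb R^d$ depends on at most two linear forms, however large the fixed number of units may be. Necessity holds for every activation function. For sufficiency we construct a particular sigmoid, although any sigmoid will do when the boundary consists of finitely many hyperplane sections.

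Earlier work on networks of fixed size mostly concerns particular activation functions. Chui, Li and Mhaskar [5] showed that one hidden layer of threshold units cannot provide localized approximation in dimension two or more. Two such layers represent every polyhedral piecewise constant function (Khalife, Cheng and Basu [12]). Linear combinations of a fixed number of half-space indicators form a closed set (Kainen, Kůrková and Vogt [10]). For the usual continuous activations, networks of fixed size do not (Petersen, Raslan and Voigtlaender [15]). Their limits have recently been studied for ReLU by Lindsey [13] and for tanh by Bioli et al. [2].

The closest work comes from harmonic analysis. Abakumov, Domelevo, Petermichl and Poltoratski [1] encountered two-valued sums of bounded ridge functions on the plane while studying the double Hilbert transform. All three families appear there as examples, and we take the names *fan* and *carry* from them. Their Section 5.4 gives partial rigidity results. For three directions they reduce to integer-valued profiles by means of Cauchy's equation. Conditionally on a conjecture, they conclude that a three-direction example whose bounded profiles are not integer-valued up to constants is a carry set. They also exclude certain sums of four sawtooth functions. Corollary 2 below gives their conditional conclusion unconditionally, for any number of directions and in every dimension. On lattices, decompositions into integer-valued periodic functions, and the carry example, occur in the work of Kari and Szabados [11].

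The proofs must overcome two difficulties.

- (a) *Degenerate Limits*: Weights may diverge and directions may merge, so a limit of networks need not be a sum of the same number of ridge functions. We show that a two-valued limit is such a sum, and that its profiles can be chosen integer-valued.
- (b) *Irregular Profiles*: The profiles are only measurable, so there is initially no arrangement of hyperplanes to study. We show that wherever jumps in two directions cross, the jumps are isolated. Incidence geometry then applies.

Section II gives the definitions, the three families and some standard tools. Section III-A deals with limits, Section III-B with the cube and other convex domains, and Section III-C with the whole space.

## II. PRELIMINARIES

### A. Networks and Ridge Functions

Throughout, $d\ge2$ and $\Omega\subseteq\mathbb R^d$ is nonempty, open and convex. A *concept* is a measurable set $c\subseteq\Omega$, with indicator $1_c$. Sets and functions that agree almost everywhere are identified. *Convergence* means convergence in measure on every compact subset of $\Omega$. For $\Omega=(0,1)^d$ this is the mode of approximation used in [16].

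A *sigmoid* is a continuous function $\sigma:\mathbb R\to[0,1]$ with limit 0 at $-\infty$ and limit 1 at $+\infty$. A network with $M$ units has output

$$h(x)=\sum_{j=1}^M a_j\,\sigma(w_j\cdot x-t_j). \tag{2.1.1}$$

A *ridge function* has the form $g(b\cdot x)$, where the *direction* $b$ is a unit vector and the *profile* $g$ is a Borel function on the interval $b\cdot\Omega$. Directions are called *distinct* if no two are parallel. For any Borel activation function, (2.1.1) is a sum of $M$ ridge functions.

Write $\partial_v$ for the derivative along $v$ in the sense of distributions, and put $\Delta_vf(x)=f(x+v)-f(x)$. A nonempty list of directions $b_1,\dots,b_m$, with repetitions allowed, *annihilates* $f$ if

$$\partial_{v_1}\cdots\partial_{v_m}f=0\quad\text{whenever } v_j\perp b_j\text{ for all }j. \tag{2.1.2}$$

This is a local property. For locally integrable $f$ it is equivalent to

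$$\Delta_{v_1}\cdots\Delta_{v_m}f=0\quad\text{whenever } v_j\perp b_j\text{ for all }j, \tag{2.1.3}$$

on the open convex set where the left side is defined. To obtain (2.1.3), integrate (2.1.2) over a parallelepiped, which lies in $\Omega$ by convexity. For the converse, take limits of difference quotients. Every sum of ridge functions with directions $b_1,\dots,b_m$ satisfies (2.1.3).

### B. Stripes, Fans and Carry Sets

A *striped set* with direction $b$ is a set $\{x:b\cdot x\in A\}$, where $A\subseteq\mathbb R$ is measurable. The empty set and the whole space are striped.

A *fan* of order $m$ is a set $\{x:\ell_1(x)\cdots\ell_m(x)>0\}$, where $m\ge3$ is odd and the affine functions $\ell_j$ vanish on $m$ different hyperplanes with a common flat of codimension two. Its directions are the normals of these hyperplanes.

The indicator of a fan is a sum of $m$ ridge functions. To see this, take a polar angle $\theta$ around the common flat, and let the hyperplanes lie at angles $0\le\theta_1<\dots<\theta_m<\pi$. Let $H_j$ be the half-space $\theta_j<\theta<\theta_j+\pi$. Since $m$ is odd, the function

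$$1_{H_1}-1_{H_2}+\dots+1_{H_m} \tag{2.2.1}$$

alternates between 1 and 0 on the $2m$ sectors. The indicator of the fan is this function or one minus it.

A *carry set* is a set with indicator

$$\lfloor u+v\rfloor-\lfloor u\rfloor-\lfloor v\rfloor=\{u\}+\{v\}-\{u+v\}, \tag{2.2.2}$$

where $u,v$ are affine functions with linearly independent gradients and $\{\cdot\}$ denotes the fractional part. In the $(u,v)$-plane it consists of alternate triangles of a triangular tiling. Replacing $(u,v)$ by $(-u,-v)$ gives its complement.

### C. Tools from Geometry and Analysis

We use the Sylvester–Gallai theorem in its vector form.

**Theorem 1** ([3]) *If finitely many distinct directions span a real vector space of dimension at least three, then two of them span a plane that contains none of the others.*

The next lemma is classical for smooth functions (see [7,4]). We include a proof because we need it for distributions on a convex domain.

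**Lemma 1** *Let $b_1,\dots,b_m$ be distinct directions, and allow profiles to be distributions.*

- *(i) If $\sum_jg_j(b_j\cdot x)$ is a polynomial on $\Omega$, then each $g_j$ is a polynomial.*
- *(ii) If $b_1,\dots,b_m$ annihilate a distribution $f$ on $\Omega$, then $f=P+\sum_jg_j(b_j\cdot x)$ for some profiles $g_j$ and some polynomial $P$.*

**Proof:** For Part (i), fix $j$. For each $i\ne j$ choose $v_i\perp b_i$ with $b_j\cdot v_i=1$. Applying $\prod_{i\ne j}\partial_{v_i}$ shows that $g_j^{(m-1)}$ is a polynomial, and hence so is $g_j$.

For Part (ii) we use induction on $m$. If $m=1$, then $f$ is locally a distribution in $b_1\cdot x$. The local profiles agree because the hyperplane sections of $\Omega$ are connected.

Let $m>1$. For each $v\perp b_m$, the induction hypothesis expresses $\partial_vf$ as a polynomial plus $\sum_{j<m}g_{j,v}(b_j\cdot x)$. Choose $e\perp b_m$ with $b_j\cdot e\ne0$ for all $j<m$. Choose $g_j$ with $(b_j\cdot e)g_j'=g_{j,e}$, and put

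$$F=f-\sum_{j<m}g_j(b_j\cdot x).$$

Then $\partial_eF$ is a polynomial. For any $v\perp b_m$, the derivative $\partial_vF$ is a polynomial plus a sum $\sum_{j<m}k_j(b_j\cdot x)$. Since $\partial_e\partial_vF$ is a polynomial, Part (i) shows that every $k_j'$ is a polynomial. Thus $\partial_vF$ is a polynomial.

These polynomials satisfy the compatibility conditions for mixed derivatives. Integration therefore gives a polynomial $P$ with $\partial_v(F-P)=0$ for all $v\perp b_m$. The case $m=1$, applied to $F-P$, completes the proof. $\square$

Although the profiles are only measurable, a ridge function can be restricted to every hyperplane that is not one of its level sets.

**Lemma 2** *Let $R$ be a polynomial plus a finite sum of ridge functions with locally bounded profiles and with no direction parallel to $b$. Let $D\subset\Omega$ be a closed $(d-1)$-dimensional ball normal to $b$, and put $R_t(x)=R(x+tb)$ for $x\in D$. For small $|t|$, the map $t\mapsto R_t\in L^1(D)$ is continuous, and it is unaffected by changes of the profiles on null sets.*

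**Proof:** If $b'$ is not parallel to $b$, the image of Lebesgue measure on $D$ under $x\mapsto b'\cdot x$ has a bounded density. Both claims follow, the first by continuity of translation in $L^1_{\rm loc}(\mathbb R)$. $\square$

## III. CLASSIFICATION OF CONCEPTS

We state the condition of [16] for a single concept and a general convex domain.

**Condition 1** *For a fixed sigmoid $\sigma$ and a fixed $M\ge1$, the indicator $1_c$ is the limit of a sequence of networks (2.1.1).*

### A. Integer Profiles

We first replace limits by exact representations.

**Lemma 3** *Let $f=1_c$.*

- *(i) If $f$ is a limit of sums of $M$ ridge functions, then some list of $M$ directions annihilates $f$.*
- *(ii) If a list annihilates $f$, and $b_1,\dots,b_m$ are the distinct directions in it, then*

$$f(x)=\sum_{j=1}^m n_j(b_j\cdot x) \tag{3.1.1}$$

*with locally bounded, integer-valued profiles $n_j$.*

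**Proof:** For Part (i), let $F_k\to f$, where $F_k$ has directions $b_{1,k},\dots,b_{M,k}$. Pass to a subsequence along which $b_{j,k}\to b_j$ for each $j$. Given $v_j\perp b_j$, let $v_{j,k}$ be the orthogonal projection of $v_j$ on $b_{j,k}^\perp$. Then $v_{j,k}\to v_j$ and

$$\Delta_{v_{1,k}}\cdots\Delta_{v_{M,k}}F_k=0.$$

Translation preserves measure and is continuous on $L^1_{\rm loc}$. Hence $y_k\to y$ implies $F_k(\cdot+y_k)\to f(\cdot+y)$ on $\Omega-y$. Passing to the limit gives (2.1.3).

We prove Part (ii) in three steps.

*Step 1: Repeated directions can be deleted.* Suppose that the first two entries of the list are parallel to $b$. Apply to $f$ the differences in (2.1.3) that belong to the other entries. This gives an integer-valued function $G$ on an open convex set. For $v\perp b$ and every positive integer $k$ we have $\Delta_{v/k}^2G=0$, and therefore

$$\Delta_vG=k\,\Delta_{v/k}G.$$

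Almost everywhere, $\Delta_vG$ is thus an integer divisible by every $k$, so it vanishes. One of the two entries may be deleted. Repeating this and applying Lemma 1, we obtain

$$f=P+\sum_{j=1}^mg_j(b_j\cdot x)$$

with a polynomial $P$ and distributions $g_j$.

*Step 2: The profiles are locally bounded functions.* By symmetry it suffices to treat $g_1$. Fix $p\in\Omega$. For $i\ge2$ choose $v_i\perp b_i$ with $b_1\cdot v_i=1$, and define

$$A_iF(x)=\int F(x+tv_i)\varphi(t)\,dt,$$

where $\varphi$ is a smooth probability density supported sufficiently near 0. Near $p$, the operator $\prod_{i\ge2}(I-A_i)$ removes every term $g_i(b_i\cdot x)$ with $i\ge2$. It changes $g_1(b_1\cdot x)$ only by a smooth function, and it maps $f-P$ to a bounded function. So $g_1$ is a bounded function near $b_1\cdot p$.

*Step 3: The profiles are continuous modulo 1.* Let $s=b_1\cdot p$. Apply Lemma 2 to $R=P+\sum_{j\ge2}g_j(b_j\cdot x)$, with $b=b_1$ and $D$ centered at $p$. Normalize the measure of $D$ to 1. By Fubini's theorem, $g_1(s+t)+R_t$ is integer-valued on $D$ for all $t$ in a set $T$ of full measure in a small closed interval around 0. Consequently

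$$\operatorname{dist}\bigl(g_1(s+t)-g_1(s+t'),\,\mathbb Z\bigr)\le\|R_t-R_{t'}\|_{L^1(D)}\qquad(t,t'\in T).$$

Thus $t\mapsto g_1(s+t)\bmod1$ is uniformly continuous on $T$, and it extends continuously to the interval.

As $p$ varies, these extensions agree on overlaps and define a continuous map $b_1\cdot\Omega\to\mathbb R/\mathbb Z$. Lift it to a continuous real function $k_1$. Then $n_1=g_1-k_1$ is locally bounded and integer-valued. Do the same for each $j$. The function

$$f-\sum_jn_j(b_j\cdot x)=P+\sum_jk_j(b_j\cdot x)$$

is continuous and integer-valued, so it is constant. We add this constant to $n_1$. $\square$

By Lemma 1(i), the profiles in (3.1.1) are unique up to additive constants, since a polynomial that is integer-valued on an interval is constant.

### B. Concepts on the Cube and Other Convex Domains

Given (3.1.1), let $S_j$ be the set of $s\in b_j\cdot\Omega$ such that $n_j$ is not constant on any neighborhood of $s$. It is closed in $b_j\cdot\Omega$, and $n_j$ is constant on every open subinterval that misses it. For $s\in S_j$ we call the hyperplane $\{b_j\cdot x=s\}$ a *wall*. The wall is *isolated* if $s$ is an isolated point of $S_j$.

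A set $S_j$ can be a Cantor set or a whole interval. The next lemma, which is the main step of the classification, excludes such behavior wherever walls cross.

**Lemma 4** *Let $f=1_c$ have the form (3.1.1), and let $p\in\Omega$ lie on exactly $r\ge2$ walls. Then the directions of these walls span a plane, each of these walls is isolated, and $r$ is odd. Near $p$ the set $c$ is a fan bounded by these walls.*

**Proof:** Number the directions so that the walls through $p$ have directions $b_1,\dots,b_r$. The terms of (3.1.1) with $j>r$ are constant near $p$.

*Step 1: Along a wall, the other terms cancel.* Let $R=\sum_{j\ge2}n_j(b_j\cdot x)$. Let $s$ be any point of $S_1$, and let $D\subset\Omega$ be a closed ball in the wall $\{b_1\cdot x=s\}$. We claim that $R$ is constant on $D$.

Suppose that $R$ takes values $\alpha<\beta$ on subsets of $D$ of positive measure. The functions $R_t$ of Lemma 2 are integer-valued and depend continuously on $t$. So for all small $|t|$, the function $R_t$ also takes both values on sets of positive measure. For almost every such $t$, the function $n_1(s+t)+R_t$ takes only the values 0 and 1. This forces $n_1(s+t)=-\alpha$. Hence $n_1$ is constant near $s$, contrary to $s\in S_1$.

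The same claim holds with any other index in place of 1.

*Step 2: The directions span a plane.* Otherwise $d\ge3$, and by Theorem 1 we may assume that the plane spanned by $b_1,b_2$ contains none of $b_3,\dots,b_r$. Restrict to a small ball around $p$ in the first wall. By Step 1, the sum $\sum_{j=2}^rn_j(b_j\cdot x)$ is constant there.

The projection of $b_2$ on $b_1^\perp$ is nonzero and is not parallel to the projection of any of $b_3,\dots,b_r$. Group together the terms with parallel projections, and apply Lemma 1(i) inside the wall. It shows that $n_2$ is a polynomial near $b_2\cdot p$, and hence constant there. This contradicts $b_2\cdot p\in S_2$.

*Step 3: The walls are isolated.* It suffices to treat the first wall. Let $e\perp b_1$ be a unit vector in the plane of Step 2, and put

$$t=b_1\cdot(x-p),\qquad y=e\cdot(x-p).$$

For $2\le j\le r$ we can write $n_j(b_j\cdot x)=q_j(y+\lambda_jt)$. The numbers $\lambda_j=(b_j\cdot b_1)/(b_j\cdot e)$ are distinct, and no $q_j$ is constant near 0.

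Suppose that $b_1\cdot p+t_k\in S_1$ for a sequence of nonzero numbers $t_k\to0$. Fix a small $\delta>0$. By Step 1, for all large $k$ the sum $\sum_{j=2}^rq_j(y+\lambda_jt_k)$ is constant on $|y|<\delta$. For a smooth function $\varphi$ with compact support in $(-\delta,\delta)$, define

$$\Phi(t)=\sum_{j=2}^r\int q_j(y+\lambda_jt)\,\varphi'(y)\,dy=\sum_{j=2}^r\int q_j(y)\,\varphi'(y-\lambda_jt)\,dy.$$

This function is smooth near 0 and vanishes at $t_k$ for all large $k$. By Rolle's theorem, all its derivatives vanish at 0. Since $\varphi$ is arbitrary, we have

$$\sum_{j=2}^r\lambda_j^{\,i}\,q_j^{(i+1)}=0\qquad(i=0,1,2,\dots)$$

as distributions on $(-\delta,\delta)$. For $0\le i\le r-2$, differentiate the equation with index $i$ a further $r-2-i$ times. This gives

$$\sum_{j=2}^r\lambda_j^{\,i}\,q_j^{(r-1)}=0\qquad(i=0,\dots,r-2). \tag{3.2.1}$$

The matrix of (3.2.1) is an invertible Vandermonde matrix. Each $q_j$ is therefore a polynomial on $(-\delta,\delta)$. Being integer-valued, it is constant there, which is a contradiction.

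*Step 4: The set is a fan.* By Step 3, near $p$ we have

$$f(x)=a_0+\sum_{j=1}^ra_j\operatorname{sign}\bigl(b_j\cdot(x-p)\bigr),\qquad a_1,\dots,a_r\ne0.$$

By Step 2 the walls cut a neighborhood of $p$ into $2r$ sectors. The function $f$ changes value between adjacent sectors, so it alternates between 0 and 1. Also $f(p+z)+f(p-z)=2a_0$. If $r$ were even, opposite sectors would carry the same value, and $f$ would be the constant $a_0$. Hence $r$ is odd. $\square$

The device in Step 2, restricting an identity to a hyperplane in order to produce a Sylvester–Gallai configuration, is familiar from the study of depth-three arithmetic circuits (Dvir and Shpilka [8]).

We can now describe the concepts on any open convex domain, and in particular on the cube.

**Theorem 2** *For a concept $c\subseteq\Omega$ and an integer $M\ge1$, the following are equivalent.*

- *(i) The concept $c$ satisfies Condition 1 with $M$ units for some sigmoid.*
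- *(ii) The indicator $1_c$ is a limit of sums of $M$ ridge functions.*
- *(iii) The indicator $1_c$ is a sum of at most $M$ ridge functions with locally bounded, integer-valued profiles.*
- *(iv) There is a nonempty set $B$ of at most $M$ directions such that every point of $\Omega$ has a neighborhood in which $c$ coincides with a striped set or a fan whose directions lie in $B$.*

*One sigmoid $\sigma_*$ serves in (i) for all $d$, $\Omega$, $M$ and all such $c$.*

**Proof:** Part (i) implies (ii) by definition, and (ii) implies (iii) by Lemma 3.

Assume (iii), and combine terms with parallel directions. Near a point on at most one wall, $c$ is striped. Near any other point it is a fan, by Lemma 4. This gives (iv).

Assume (iv). By (2.2.1), the indicator $1_c$ is locally a sum of ridge functions with directions in $B$. Since (2.1.2) is a local property, $B$ annihilates $1_c$. Lemma 3(ii) gives (iii).

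It remains to deduce (i) from (iii). We use the idea of Maiorov and Pinkus [14] of storing a dense family of functions in the activation function. Enumerate as $P_1,P_2,\dots$ the polynomials with rational coefficients that are positive on $[0,1]$. Put

$$\sigma_*(t)=\eta_kP_k(t+2k)\qquad(-2k\le t\le-2k+1),$$

where $\eta_k>0$ is so small that these values are at most $1/k$. Put $\sigma_*=1$ on $[0,\infty)$, and interpolate linearly in the gaps. Then $\sigma_*$ is a sigmoid. On a compact interval, every bounded measurable function that does not change sign is an $L^1$ limit of functions $a\sigma_*(\lambda t-\tau)$.

Let $K\subset\Omega$ be compact and convex with nonempty interior, and write $1_c$ in the form (3.1.1) with $m\le M$. If $m=1$, the profile is nonnegative. If $m\ge2$, add a large constant to each of the first $m-1$ profiles and subtract their total from the last. In either case, no profile now changes sign on its interval $b_j\cdot K$. Each term can therefore be approximated in $L^1(K)$ by one unit. Exhausting $\Omega$ by such sets $K$ gives (i). $\square$

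Define the *essential boundary* of $c$ to be the set of points of $\Omega$ with no neighborhood on which $1_c$ is constant.

**Corollary 1** *If $c$ satisfies the conditions of Theorem 2, its essential boundary is a union of entire hyperplane sections of $\Omega$, in at most $M$ directions. Wherever two of these hyperplanes meet in $\Omega$, an odd number of them meet, and their normals span a plane.*

**Proof:** If no wall passes through $p$, then $1_c$ is constant near $p$. The converse follows from Lemma 1(i), applied on a small ball. So the essential boundary is the union of the walls within $\Omega$, and Lemma 4 applies. $\square$

The corollary excludes every ball or solid polytope lying inside the open cube. It also excludes the intersection and the exclusive-or of two half-spaces whose boundaries cross there. Part (ii) of Theorem 2 allows the profiles to change along the sequence. Hence, for each such set and each $M$, the error of approximation in measure has a positive lower bound that holds for all activation functions at once.

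If $c$ has only $k$ walls, $1\le k<\infty$, then *every* sigmoid satisfies Condition 1 with $k$ units. Indeed, choose a cell of the arrangement on which $1_c=0$, and for each wall take the half-space that misses this cell. By (3.1.1), $1_c$ is a linear combination of the indicators of these half-spaces, and each indicator is a limit of single units.

On the cube the local pieces can be assembled in many ways. Cutting a small simplex off every corner gives a concept whose directions span $\mathbb R^d$. For another example, place the closed unit square inside a Klein disc. Tile the hyperbolic plane by equilateral triangles with angles $\pi/m$, where $m\ge5$ is odd, and color the triangles alternately. The edges form straight chords, finitely many of which meet the square, and $m$ chords pass through each vertex. Thus Part (iv) holds.

### C. Concepts on the Whole Space

On $\mathbb R^d$ any two nonparallel walls meet, and this leaves only three possibilities.

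**Theorem 3** *Let $\Omega=\mathbb R^d$. A concept satisfies the conditions of Theorem 2 with a given $M$ if and only if it is, up to a null set, one of the following:*

- *(i) a striped set;*
- *(ii) a fan of order at most $M$;*
- *(iii) a carry set, provided that $M\ge3$.*

**Proof:** These sets satisfy Part (iii) of Theorem 2, by (2.2.1) and (2.2.2).

Conversely, write $f=1_c$ in the form (3.1.1) with $m\le M$. If the walls have at most one direction, then $c$ is striped. Assume that they have at least two. Every wall then meets another, so every wall is isolated by Lemma 4. Since the sets $S_j$ are closed, each bounded set meets only finitely many walls.

Three walls with linearly independent directions would have a common point, which Lemma 4 forbids. So $f$ depends on two linear forms, and we may take $d=2$. The walls are now a locally finite family of lines. Through every intersection point there pass an odd number of them, at least three. The function $f$ is constant on each face and changes value across each edge.

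Call a triangle *cut* if its sides lie on walls and another wall passes through one of its corners and through its interior. We show that no triangle is cut, using the descent argument familiar from proofs of the Sylvester–Gallai theorem (see [3]).

Suppose that a triangle is cut. The cutting wall meets the opposite side at an interior point $z$ of that side, and divides the triangle into two smaller triangles. A third wall passes through $z$. The angles of the two smaller triangles at $z$ fill a half-plane, so this wall enters the interior of one of them. That triangle is again cut. Repetition gives an infinite strictly decreasing sequence of triangles with sides on walls. This is impossible, because only finitely many walls meet the first triangle.

Now fix an intersection point $p$. If all the walls pass through $p$, then $c$ is a fan of order at most $M$.

Otherwise, let $\ell$ be any wall that misses $p$. If three walls through $p$ met $\ell$, they would form a cut triangle with it. So at most two of them meet $\ell$. Since at most one is parallel to $\ell$, exactly three walls pass through $p$, and one of them is parallel to $\ell$. As $\ell$ was arbitrary, the walls have exactly three directions. In particular $M\ge3$.

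Choose affine coordinates $(u,v)$ in which the walls through $p$ are $u=0$, $v=0$ and $u+v=0$. The three families of walls are given by $u\in U$, $v\in V$ and $u+v\in W$, where $U,V,W$ are locally finite sets containing 0. Every intersection of two walls lies on a third, so

$$U+V\subseteq W,\qquad W-U\subseteq V,\qquad W-V\subseteq U. \tag{3.3.1}$$

It follows that $U=V=W$, and that this set is a subgroup of $\mathbb R$. It is discrete and nontrivial. After rescaling $u$ and $v$ by a common factor, it equals $\mathbb Z$.

Both $f$ and the function (2.2.2) now change value across every edge of the same triangular tiling. They are therefore equal or complementary, and in both cases $c$ is a carry set. $\square$

The theorem also determines the profiles in an exact representation. The case $d=2$, $m=3$ of the next corollary contains the conclusion obtained conditionally in [1].

**Corollary 2** *Let $b_1,\dots,b_m$ be distinct directions, $m\ge1$, and let $g_1,\dots,g_m$ be bounded, nonconstant profiles. Suppose that $\sum_jg_j(b_j\cdot x)=1_c(x)$ on $\mathbb R^d$. Then $m$ is odd. If $m>1$, one of the following holds:*

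- *(i) $c$ is a fan of order $m$, and each $g_j$ is a step function with a single jump, of size one;*
- *(ii) $m=3$, $c$ is a carry set, and $g_j(t)=\gamma_j\pm\{\lambda_jt+\alpha_j\}$ for some constants $\gamma_j,\alpha_j$ and $\lambda_j\ne0$.*

**Proof:** By Theorem 3, $1_c$ has a representation with bounded profiles of one of three types: a single ridge function, the sum (2.2.1) or one minus it, or the right side of (2.2.2). Subtract this representation from the given one, and apply Lemma 1(i). A bounded polynomial on $\mathbb R$ is constant, so the two representations have the same nonconstant terms, up to additive constants. $\square$

The classification has a formulation that does not mention networks or ridge functions. The lines in it need not pass through the origin.

**Corollary 3** *Let $c\subseteq\mathbb R^d$ be measurable. The distributional Fourier transform of $1_c$ is supported on finitely many lines if and only if $c$ is a striped set, a fan or a carry set, up to a null set.*

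**Proof:** The indicators of these sets are finite sums of bounded ridge functions. The transform of each term is supported on a line.

Conversely, let $f=1_c$, and let $\hat f$ be supported on the lines $\xi_j+\mathbb Rb_j$, $1\le j\le r$, where $\xi_j\perp b_j$. Number them so that $\xi_j=0$ exactly for $j\le m$. By adding a line if necessary, we may assume that $m\ge1$. The tempered distribution $\hat f$ has some finite order $k$. Its product with a smooth function is zero if that function and its derivatives up to order $k$ vanish on the support [9, Theorem 2.3.3].

Write $T_vf=f(\cdot+v)$. For $v\perp b_j$, the operator $T_v-e^{i\xi_j\cdot v}$ has Fourier multiplier $e^{i\xi\cdot v}-e^{i\xi_j\cdot v}$, which vanishes on the $j$th line. Any product containing $k+1$ such operators for each line therefore sends $f$ to zero.

For $j\le m$ these operators are the differences $\Delta_v$. Apply any $k+1$ of them for each $j\le m$, and call the resulting integer-valued function $G$. For $j>m$, choose $v_j\perp b_j$ so that the numbers $z_j=e^{i\xi_j\cdot v_j}$ are algebraically independent over $\mathbb Q$. This is possible because each $z_j$ can be any point of the unit circle. For almost every $x$,

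$$\prod_{j>m}(T_{v_j}-z_j)^{k+1}G(x)=0.$$

The left side is a polynomial in the $z_j$ with integer coefficients, and the coefficient of $\prod_{j>m}z_j^{k+1}$ is $\pm G(x)$. Hence $G=0$.

Thus the list containing each of $b_1,\dots,b_m$ exactly $k+1$ times annihilates $f$. Lemma 3(ii) and Theorem 3 complete the proof. $\square$

## IV. CONCLUSIONS

We have determined the concepts that one hidden layer of fixed size, with a linear output, can approximate to every precision when the activation function may be chosen freely. On a convex domain they are the sets that are locally stripes or fans, with a bounded number of directions. On the whole space they are the striped sets, the fans and the carry sets.

For PAC learning, this shows that Condition 1 of [16] excludes such simple concepts as balls and boxes inside the cube, whatever the sigmoid. It also shows that the condition alone does not ensure learnability: with $\sigma_*$ a single unit approximates every striped set, and these sets form a class of infinite VC dimension.

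Two questions remain open. First, our results are qualitative. We do not know whether a sum of $M$ ridge functions that is nearly two-valued on the cube must be near one of the sets of Theorem 2, with a bound independent of the profiles. Second, Corollary 3 suggests asking whether any further indicator functions on the plane have Fourier transforms supported on an algebraic curve.

## REFERENCES

[1] E. Abakumov, K. Domelevo, S. Petermichl, and A. Poltoratski. Invariant sets of the double Hilbert transform. arXiv:2609.15155, 2026.

[2] I. Bioli, I. C. Gonnella, C. Marcati, and F. Pichi. Irreducible shallow tanh neural networks are a manifold. arXiv:2611.30553, 2026.

[3] P. Borwein and W. O. J. Moser. A survey of Sylvester's problem and its generalizations. *Aequationes Mathematicae*, 40:111–135, 1990.

[4] M. D. Buhmann and A. Pinkus. Identifying linear combinations of ridge functions. *Advances in Applied Mathematics*, 22:103–118, 1999.

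[5] C. K. Chui, X. Li, and H. N. Mhaskar. Neural networks for localized approximation. *Mathematics of Computation*, 63:607–623, 1994.

[6] G. Cybenko. Approximation by superpositions of a sigmoidal function. *Mathematics of Control, Signals, and Systems*, 2:303–314, 1989.

[7] P. Diaconis and M. Shahshahani. On nonlinear functions of linear combinations. *SIAM Journal on Scientific and Statistical Computing*, 5:175–191, 1984.

[8] Z. Dvir and A. Shpilka. Locally decodable codes with two queries and polynomial identity testing for depth 3 circuits. *SIAM Journal on Computing*, 36:1404–1434, 2007.

[9] L. Hörmander. *The Analysis of Linear Partial Differential Operators I*. Springer-Verlag, second edition, 1990.

[10] P. C. Kainen, V. Kůrková, and A. Vogt. Best approximation by linear combinations of characteristic functions of half-spaces. *Journal of Approximation Theory*, 122:151–159, 2003.

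[11] J. Kari and M. Szabados. An algebraic geometric approach to Nivat's conjecture. *Information and Computation*, 271:104481, 2020.

[12] S. Khalife, H. Cheng, and A. Basu. Neural networks with linear threshold activations: structure and algorithms. *Mathematical Programming*, 206:333–356, 2024.

[13] K. A. Lindsey. The geometry of limits in ReLU function spaces. arXiv:2610.33779, 2026.

[14] V. Maiorov and A. Pinkus. Lower bounds for approximation by MLP neural networks. *Neurocomputing*, 25:81–91, 1999.

[15] P. Petersen, M. Raslan, and F. Voigtlaender. Topological properties of the set of functions generated by neural networks of fixed size. *Foundations of Computational Mathematics*, 21:375–444, 2021.

[16] N. S. V. Rao, V. R. R. Uppuluri, and E. M. Oblow. On stochastic approximation algorithms for classes of PAC learning problems. Report CONF-940699-2, Oak Ridge National Laboratory, 1994.
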